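# The capacity of anchor variables: exact minimax error of data-driven covariate adjustment with hidden variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the causal graph is unknown and some variables are hidden, an adjustment set can be selected by testing whether it, together with the treatment, separates an anchor variable from the outcome. This works with exact independence tests. With finite data, a biased set may pass through near cancellation. We determine the best accuracy that any method can achieve in linear models where the coefficients of $r$ anchors on the treatment carry small Gaussian perturbations of sizes $\sigma_1,\dots,\sigma_r$. For $M$ candidate sets and $n$ samples, and under stated regularity conditions, the minimax error is asymptotically the solution $\varepsilon$ of

$$\sum_{j=1}^r\operatorname{arcsinh}(\sqrt n\,\varepsilon\sigma_j)=\log M,$$

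including the constant. In particular, one continuous anchor with a nonlinear effect can make the required sample size polynomial in $\log M$. With few anchors relative to $\log M$, the optimum is attained by the midrange of the estimates that pass the test. We also give finite-sample confidence intervals that need neither faithfulness nor the pretreatment assumption.

## I. Introduction

Causal effects are often estimated from observational data by adjusting for covariates. Given the causal graph, graphical criteria tell us which covariates to use [3], [4]. Without the graph, the adjustment set has to be found from the data, and hidden variables make this difficult.

An anchor variable offers a way to do it. Let $W$ be the treatment, $Y$ the outcome and $Q$ a cause of $W$. Entner et al. [2] showed that, under faithfulness, a set $X_S$ of pretreatment covariates is an adjustment set if $Q\perp Y\mid W,X_S$. Cheng et al. [1] built the DAVS algorithms on this test. They use a cause or spouse of the treatment only (a COSO variable) as the anchor, search many sets, and average the estimates of the minimal sets that pass. With exact tests all these estimates agree.

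With finite data they need not agree. The dependences between $Q$ and $Y$ along different paths can nearly cancel, and each additional candidate set gives another opportunity for this. Sample splitting does not help, because the cancellation occurs in the population. In the worst case no method is uniformly consistent [7], [8].

The usual defence of faithfulness is that coefficients are not finely tuned. We make this defence quantitative, as in smoothed analysis [14]. An adversary chooses the causal system, and only the coefficients of the anchors on the treatment are then perturbed. We ask how large a search the anchors can support. Table I places the answer among earlier guarantees.

**Table I. Guarantees for anchor-based effect estimation.**

| Work | Treatment of cancellations | Guarantee |
|---|---|---|
| [1], [2], [5], [6] | Faithfulness | Correct with exact tests |
| [11] | User-chosen limits on violations | Bounds on the effect |
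| [12] | Prior on all parameters | Posterior for the effect |
| This paper | Perturbed anchor coefficients | Finite-sample coverage and exact minimax error |

The contributions are as follows.

- We give confidence intervals that are valid after any search, with arbitrary hidden confounding and with covariates that may be affected by the treatment (Theorem 1).
- We show that the midrange of the passing estimates has error at most about $M^{1/r}/(2\bar\sigma\sqrt n)$, where $\bar\sigma$ is the geometric mean of the $\sigma_j$ (Theorem 2).
- Our main result is the arcsinh law above. Theorem 3 attains it and Theorem 4 shows that no estimator does better. For equal perturbations, the minimax error is asymptotic to $\sinh(r^{-1}\log M)/(\sigma\sqrt n)$.

## II. Preliminaries and background

### A. Basic definitions and tools

Products, quotients and powers of vectors in $\mathbb R^r$ are taken coordinatewise. For a vector $\lambda$, $N(0,\lambda^2)$ has independent coordinates with variances $\lambda_j^2$. We write $c,C$ for positive constants that may change from line to line. Tests and estimators may be randomised. We use three standard facts.

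**(F1) Concentration [15], [16].** Let $G\sim N(0,I_r)$, $T>0$, and let $f$ be $K$-Lipschitz. Each of the following events has probability at most $e^{-T}$:

$$f(G)>\mathbb Ef(G)+K\sqrt{2T},\qquad \|G\|^2<r-2\sqrt{rT},\qquad \|G\|^2>r+2\sqrt{rT}+2T.$$

**(F2) Le Cam's minimax theorem [17].** Consider two families of densities. Suppose that every finite mixture of the first can be tested against every finite mixture of the second with total error probability at most $\eta$. Then a single test has error probability at most $2\eta$ under every member of either family.

**(F3) Change of measure.** For laws $P,P'$ and an event $A$,

$$P(A)\le\frac{\mathrm{KL}(P\|P')+\log2}{\log(1/P'(A))}.$$

### B. Confounding adjustment

The data are $W,Y\in\mathbb R^n$, an $n\times p$ covariate matrix $X$, and an $n\times r$ anchor matrix $Q$ of full column rank. The columns of $Q$ may be different variables, the indicators of one categorical variable, or basis functions of one continuous variable. We condition on $Q$ throughout.

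A *search space* is a family $\mathcal Z$ of $M\ge2$ subsets of the covariates, each of size at most $k$. For $S\in\mathcal Z$, regress $Y$ on $(Q,W,X_S)$ by least squares and call the coefficients $(\hat t_S,\hat b_S,\hat\gamma_S)$. Then $\hat b_S$ is the adjusted estimate, and the anchor test asks whether $\hat t_S$ is small.

## III. Optimal causal effect estimation with hidden variables

### A. Problem setting

We perturb the coefficients of $Q$ in the equation for $W$ by a Gaussian vector with known nonsingular covariance. After a linear change of the anchors, we may assume that $Q^\top Q=nI$ and that the perturbation is $\sigma Z$, where $Z\sim N(0,I_r)$ and $\sigma_1\ge\dots\ge\sigma_r>0$. All probabilities are over both $Z$ and the sample.

**Definition 1 (Perturbed anchors).** The anchors are *perturbed* if each column $O_j$ of $(W,Y,X)$ has the form

$$O_j=O_j^\circ+\beta_j\,Q(\sigma Z),$$

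where $Z$ is independent of the unperturbed data $O^\circ$. Here $\beta_j$ is the total effect of $W$ on $O_j$, so $\beta_W=1$. The target is $\beta=\beta_Y$.

Every acyclic linear structural equation model has this form when the coefficients of $Q\to W$ are perturbed. Nothing is assumed about $O^\circ$. The anchors may affect $Y$ directly, and there may be no adjustment set.

To discuss accuracy, we need models in which the search has something to find.

**Definition 2 (Model classes).** The class $\mathcal P(\mathcal Z,\rho)$ consists of the models

$$W=Q\alpha+V,\qquad X=Q\Pi+E,\qquad Y=\beta W+X_S\gamma+U,\qquad \alpha=\mu+\sigma Z,$$

in which $W$ does not affect $X$. The rows of $(V,E,U)$ are i.i.d. centred nonsingular Gaussian vectors independent of $Z$, and $U$ is independent of $(V,E_S)$. The set $S\in\mathcal Z$, the parameters $\beta,\gamma,\mu,\Pi$ and the error covariance are unknown. With $B=(\alpha,\Pi_S)$ and $\Sigma_S=\operatorname{Cov}(V,E_S)$, we require:

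- **(N1)** $\operatorname{Var}U\le1$ and $\frac12\le\operatorname{Var}(V\mid E_S)\le\operatorname{Var}V\le1$.
- **(N2)** $\mathbb E\operatorname{tr}(B\Sigma_S^{-1}B^\top)\le\rho r$.

The subclass $\mathcal P_0(\mathcal Z,\rho)$ also satisfies:

- **(N3)** $\operatorname{Var}(U\mid V,E)\ge1-\rho$.

In these models $X_S$ is an adjustment set that passes the anchor test. Hidden variables appear as correlations among the errors. Condition (N1) fixes the scale. Condition (N2) limits the collinearity between the anchors and $(W,X_S)$. Condition (N3) says that the other covariates predict only a small part of the outcome noise.

**Definition 3 (Capacity).** The *capacity* of the anchors at accuracy $h$ is

$$I(h)=\sum_{j=1}^r\operatorname{arcsinh}(\sqrt n\,h\sigma_j).$$

We define $\varepsilon_*$ by $I(\varepsilon_*)=\log M$ and put $a_j^*=\sqrt n\,\varepsilon_*\sigma_j$.

Limits are taken along sequences of problems with

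$$r\to\infty,\qquad r+k=o(n),\qquad\rho\to0.\tag{1}$$

We call a sequence *regular* if, in addition, for a fixed $c_0>0$,

$$k\varepsilon_*^2+\frac{\|\sigma\|^2}{r}=o(\rho),\qquad\sum_j\frac{a_j^*}{\sqrt{1+a_j^{*2}}}\ge c_0r.\tag{2}$$

Thus the error and the average perturbation are small, and a fixed fraction of the anchors contributes to the capacity.

The sum in (2) equals $\varepsilon_*I'(\varepsilon_*)$. Since $I$ is convex in $\log h$ and concave in $h$, a regular sequence satisfies

$$I(h)-\log M\ge c_0r\log\frac h{\varepsilon_*}\quad(h\ge\varepsilon_*),\qquad \log M-I(h)\ge c_0r\Big(1-\frac h{\varepsilon_*}\Big)\quad(h\le\varepsilon_*).\tag{3}$$

In particular $\log M\ge c_0r$. By Cauchy–Schwarz,

$$n\varepsilon_*^2\ge c_0^2\,r/\|\sigma\|^2\to\infty.\tag{4}$$

### B. The theorems

We begin with coverage. The first lemma shows that the anchor statistic responds to the perturbation with a slope equal to the bias, up to sign.

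**Lemma 1.** *Suppose the anchors are perturbed. Regress $O_j$ on $Q$ and a set of other columns $O_A$, with a design of full rank, and call the coefficients $\hat t$ and $\hat\gamma$. Let $\hat t^\circ,\hat\gamma^\circ$ be the coefficients for the unperturbed data. Then*

$$\hat\gamma=\hat\gamma^\circ,\qquad\hat t=\hat t^\circ+(\beta_j-\hat\gamma^\top\beta_A)\,\sigma Z.$$

*Proof.* Write $O_j^\circ=Q\hat t^\circ+O_A^\circ\hat\gamma^\circ+e$, with $e$ orthogonal to $Q$ and $O_A^\circ$. Substitution gives

$$O_j=Q\{\hat t^\circ+(\beta_j-\hat\gamma^{\circ\top}\beta_A)\sigma Z\}+O_A\hat\gamma^\circ+e.$$

The vector $e$ is also orthogonal to $O_A$, so this is the least squares decomposition. ∎

Fix $q\le r$. Let $\hat t^{(q)}$ denote the first $q$ coordinates of $\hat t$, and let $\bar\sigma_q=(\sigma_1\cdots\sigma_q)^{1/q}$. For $\eta\in(0,1)$ put

$$L=\log\frac2\eta,\qquad\kappa=\frac1{\bar\sigma_q}\exp\frac{\log M+L+\sqrt{qL}}{q}.\tag{5}$$

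**Theorem 1.** *Suppose the anchors are perturbed, and fix a list of $M$ regressions as in Lemma 1. With probability at least $1-\eta$, every regression in the list satisfies*

$$|\beta_j-\hat\gamma^\top\beta_A|\le\kappa\|\hat t^{(q)}\|/\sqrt q.\tag{6}$$

*In particular, if $W$ does not affect $X$, then with probability at least $1-\eta$ we have $|\hat b_S-\beta|\le\kappa\|\hat t_S^{(q)}\|/\sqrt q$ for all $S\in\mathcal Z$.*

*Proof.* Condition on $O^\circ$. By Lemma 1, $D=\beta_j-\hat\gamma^\top\beta_A$ is then fixed. If (6) fails, then $D\ne0$ and $(\sigma Z)^{(q)}$ lies in the ball of radius $\sqrt q/\kappa$ about $-\hat t^{\circ(q)}/D$. This ball has volume at most $(2\pi e)^{q/2}\kappa^{-q}$.

By (F1), $\|Z^{(q)}\|^2\ge q-2\sqrt{qL}$ except with probability $e^{-L}$. Where this inequality holds, the density of $(\sigma Z)^{(q)}$ is at most $(2\pi e)^{-q/2}\bar\sigma_q^{-q}e^{\sqrt{qL}}$. Hence the probability of any failure is at most

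$$e^{-L}+M(\kappa\bar\sigma_q)^{-q}e^{\sqrt{qL}}=\eta.\qquad∎$$

The inequalities (6) are linear in the total effects. Together with $\beta_W=1$, they give a confidence interval for $\beta$ by linear programming, even when the descendants of $W$ are unknown.

We next turn to point estimation, starting with the sampling error of the correct set.

**Lemma 2.** *Consider a model in $\mathcal P(\mathcal Z,\rho)$ with true set $S$. Put $\theta=(\beta,\gamma)$, $\hat\theta=(\hat b_S,\hat\gamma_S)$ and $\hat B=Q^\top(W,X_S)/n$. Under (1), uniformly over the class,*

$$\mathbb E(\hat b_S-\beta)^2\le C/n,\qquad n\,\mathbb E\|\hat B(\hat\theta-\theta)\|^2=o(r),\qquad\|\sigma\|^2\le\mathbb E\|\alpha\|^2\le\rho r.$$

*Proof.* Let $D$ be the matrix of residuals of $(V,E_S)$ on $Q$. Then $\hat\theta-\theta=(D^\top D)^{-1}D^\top U$. The quantities $D$, $U$ and $\hat B$ are independent, and $D^\top D$ is Wishart with $n-r$ degrees of freedom. So $\hat\theta-\theta$ is independent of $\hat B$, with mean zero and covariance

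$$\operatorname{Var}(U)\,\Sigma_S^{-1}/(n-r-|S|-2).$$

The first claim follows from $(\Sigma_S^{-1})_{11}\le2$. The second follows from $\mathbb E\operatorname{tr}(\hat B\Sigma_S^{-1}\hat B^\top)\le\rho r+r(k+1)/n$. The third follows from $\operatorname{tr}(B\Sigma_S^{-1}B^\top)\ge\|\alpha\|^2/\operatorname{Var}V$. ∎

Fix $\delta\in(0,1)$. Say that a candidate $S'$ *passes* if $\|\hat t_{S'}\|\le(1+\delta/2)\sqrt{r/n}$. The *midrange estimator* $\hat\beta_{\rm mid}$ is the average of the largest and smallest $\hat b_{S'}$ over the passing sets.

**Theorem 2.** *Under (1), with probability tending to one uniformly over $\mathcal P(\mathcal Z,\rho)$, some set passes and*

$$|\hat\beta_{\rm mid}-\beta|\le(1+\delta)\frac{M^{1/r}}{2\bar\sigma_r\sqrt n}.$$

*If $\min_ja_j^*\to\infty$, the right side is $(1+\delta+o(1))\varepsilon_*$.*

*Proof.* For the true set, $\hat t_S=Q^\top U/n-\hat B(\hat\theta-\theta)$. By (F1) and Lemma 2, it passes with probability tending to one.

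Apply Theorem 1 with $q=r$ and $L=\sqrt r$. With probability tending to one, every passing estimate is within

$$h=(1+\delta/2+o(1))\,M^{1/r}/(\bar\sigma_r\sqrt n)$$

of $\beta$. Let $w$ be the length of the range of the passing estimates. Both extremes are within $h$ of $\beta$, so $|\hat\beta_{\rm mid}-\beta|\le h-w/2$. The estimate $\hat b_S$ lies between the extremes, so $|\hat\beta_{\rm mid}-\beta|\le w/2+|\hat b_S-\beta|$. Averaging these bounds gives

$$|\hat\beta_{\rm mid}-\beta|\le(h+|\hat b_S-\beta|)/2.$$

By Lemma 2, $\bar\sigma_r\le\sqrt\rho\to0$ and $|\hat b_S-\beta|=o_P(h)$. The last claim follows from $\operatorname{arcsinh}a=\log(2a)+o(1)$ as $a\to\infty$. ∎

When some $a_j^*$ stay bounded, we need a finer argument. We first study an ideal experiment. Each of at most $M$ candidates has a known slope $b_S\in\mathbb R$ and a known offset $u_S\in\mathbb R^r$, and we observe

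$$x\sim N(\mu,\sigma^2),\qquad y\mid x\sim N(b_Sx+u_S,\ I_r/n),\tag{7}$$

with $S$ and $\mu\in\mathbb R^r$ unknown.

The obstacle is that $\mu$ ranges over a continuum, so a union bound is unavailable. We instead compare the description lengths of two linear combinations of $x$ and $y$. They are chosen so that the contribution of $\mu$ can only favour the correct decision, up to small fluctuations.

**Lemma 3.** *Suppose that every slope in (7) is $b+h$ or $b-h$, and that $\Delta=I(h)-\log M>0$. There is a test between the two slopes whose error probability, for every $S$ and $\mu$, is at most*

$$C\exp\{-c\min(\Delta^2/r,\ \Delta)\},$$

*where $c,C$ are absolute constants.*

*Proof.* Replace $(x,y)$ by $(x/\sigma,\sqrt n(y-bx))$, and rescale $\mu$ and $u_S$ accordingly. With $a=\sqrt n\,h\sigma$, the observations become

$$x=\mu+Z,\qquad y=\pm ax+u_S+N,$$

where $Z,N$ are independent standard Gaussian vectors. Put

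$$\omega=\sqrt{1+a^2},\qquad\lambda=\omega+a,\qquad\tau=\sqrt{1+\lambda^2}.\tag{8}$$

Then $\omega-a=1/\lambda$ and $\sum_j\log\lambda_j=I(h)$. Define $\ell_\pm=y\pm\omega x$. If $S$ has the larger slope, then

$$\ell_+\sim N(u_S+\lambda\mu,\ \tau^2),\qquad\ell_-\sim N(u_S-\mu/\lambda,\ \tau^2/\lambda^2).\tag{9}$$

If $S$ has the smaller slope, (9) holds with $\ell_+,\ell_-$ exchanged and $\mu$ replaced by $-\mu$.

By (F2), we may assume that, given $S$, the vector $\mu$ has a known law $\nu_S$ with finite support. Let $f_S^\pm$ be the resulting density of $\ell_\pm$, and put $\bar f^\pm=M^{-1}\sum_Sf_S^\pm$. The test chooses the larger slope when

$$\bar f^-(\ell_-)>\bar f^+(\ell_+).$$

By symmetry, it suffices to show that this strict inequality is likely when $S$ has the larger slope. Fix such an $S$ and $T\ge1$. Write $f^\pm(\cdot\mid\mu)$ for the densities in (9), and put

$$i^\pm(\ell)=\log\frac{f^\pm(\ell\mid\mu)}{f_S^\pm(\ell)}.$$

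*Step 1: the Gaussian densities.* Let $G_\pm$ be the standardised noise vectors in (9). By (F1), except with probability $2e^{-T}$,

$$\log\frac{f^-(\ell_-\mid\mu)}{f^+(\ell_+\mid\mu)}=I(h)+\frac{\|G_+\|^2-\|G_-\|^2}2\ge I(h)-2\sqrt{rT}-T.$$

*Step 2: $\ell_-$ is a noisier view of $\mu$ than $\ell_+$.* Define

$$\ell'=u_S-(\ell_+-u_S)/\lambda^2+N',$$

where $N'\sim N(0,\tau^2\lambda^{-2}-\tau^2\lambda^{-4})$ is independent of everything else. Given $\mu$, the vector $\ell'$ has the same law as $\ell_-$. Also, $\mu$ and $\ell'$ are independent given $\ell_+$. In terms of posterior probabilities,

$$\mathbb E\,e^{i^-(\ell')-i^+(\ell_+)}=\mathbb E\frac{\nu_S(\mu\mid\ell')}{\nu_S(\mu\mid\ell_+)}=1.$$

Hence $i^-(\ell')\le i^+(\ell_+)+T$ except with probability $e^{-T}$.

*Step 3: comparison of $i^-(\ell_-)$ and $i^-(\ell')$.* Rescale so that $\ell_-=\vartheta+G$ and $\ell'=\vartheta+G'$. Here $\vartheta$ is a function of $\mu$, and each of $G,G'$ is standard Gaussian given $\mu$. Then $i^-(\ell_-)=-\log F(G)$ and $i^-(\ell')=-\log F(G')$, where

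$$F(g)=\sum_{\tilde\mu}\nu_S(\tilde\mu)\exp\{\langle\tilde\vartheta-\vartheta,g\rangle-\|\tilde\vartheta-\vartheta\|^2/2\}.$$

Put $R=\sqrt r+\sqrt{2T}$, and let $F_0$ be the part of this sum with $\|\tilde\vartheta-\vartheta\|\le2R$. The function $\log F_0$ is $2R$-Lipschitz. Applying (F1) twice, conditionally on $\mu$, gives

$$\log F_0(G)\ge\log F_0(G')-4R\sqrt{2T}$$

except with probability $2e^{-T}$.

The quantity $1-F_0(G')/F(G')$ is the probability that a draw $\tilde\vartheta$ from the posterior given $\ell'$ lies farther than $2R$ from $\vartheta$. Both $\ell'-\vartheta$ and $\ell'-\tilde\vartheta$ are standard Gaussian, so this quantity has expectation at most $2e^{-T}$. By Markov's inequality, $F_0(G')\ge F(G')/2$ except with probability $4e^{-T}$. Since $F\ge F_0$, outside these events

$$i^-(\ell_-)\le i^-(\ell')+4R\sqrt{2T}+\log2.$$

*Step 4: the unknown set.* We always have $\bar f^-\ge f_S^-/M$. By Markov's inequality, $\bar f^+(\ell_+)\le e^Tf_S^+(\ell_+)$ except with probability $e^{-T}$.

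Combining the four steps, except with probability $10e^{-T}$,

$$\log\frac{\bar f^-(\ell_-)}{\bar f^+(\ell_+)}\ge\Delta-C(\sqrt{rT}+T).$$

The right side is positive for $T=c\min(\Delta^2/r,\Delta)$ with $c$ small. If this $T$ is less than one, the claimed bound is trivial. ∎

**Theorem 3.** *Consider a regular sequence with $\log(\sqrt n\,\varepsilon_*)=o(r)$ and arbitrary search spaces. For each $\delta\in(0,1)$ there is an estimator such that*

$$\sup_{\mathcal P_0(\mathcal Z,\rho)}\mathbb P\{|\hat\beta-\beta|>(1+\delta)\varepsilon_*\}\to0.$$

*Proof.* *The ideal experiment.* Suppose the slopes in (7) are multiples of $n^{-1/2}$, and put $\varepsilon_1=(1+\delta/2)\varepsilon_*$. For every two slope values more than $2\varepsilon_1$ apart, apply Lemma 3 to the candidates having those slopes. The values that lose no test lie within $2\varepsilon_1$ of each other. Return their midrange, or zero if there are none. If the true slope loses no test, the error is at most $\varepsilon_1$.

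By (3) and Lemma 3, the true slope loses to a value at distance $2h>2\varepsilon_1$ with probability at most $C(h/\varepsilon_*)^{-cr}$, where $c$ now depends on $c_0$ and $\delta$. Summing over the grid bounds the failure probability by

$$C(1+\sqrt n\,\varepsilon_*)(1+\delta/2)^{-cr}\le e^{-c'r}\tag{10}$$

for large $r$. This holds for all slopes on the grid, all offsets and all $\mu$.

*The actual experiment.* Put $x=Q^\top W/n$ and $y=Q^\top Y/n$. For each candidate $S'$, let $b_{S'}$ be $\hat b_{S'}$ rounded to a multiple of $n^{-1/2}$. Let $u_{S'}$ be $Q^\top X_{S'}\hat\gamma_{S'}/n$ with its coordinates rounded to multiples of $(nr)^{-1/2}$. Apply the ideal estimator to these inputs. There are only countably many rounded lists, so the estimator is measurable.

Write $U=U_0+U_1$ with $U_1=\mathbb E(U\mid V,E)$. By (N1) and (N3), $\operatorname{Var}U_1\le\rho$ and $v=\operatorname{Var}U_0\in[1-\rho,1]$. Let $\mathcal F$ be generated by $V$, $E$ and the residual of $U_0$ on $Q$.

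The matrix $X$ and the residuals of $W,Y$ on $Q$ are $\mathcal F$-measurable. So are all the slopes and offsets. The vectors $Z$ and $Q^\top U_0$ are independent of each other and of $\mathcal F$. Given $\mathcal F$, therefore,

$$x\sim N(\mu+Q^\top V/n,\ \sigma^2),\qquad y\mid x\sim N(b_Sx+u_S+e,\ vI_r/n),$$

where $S$ is the true set and

$$e=\hat B(\theta-\hat\theta)+(\hat b_S-b_S)x+(Q^\top X_S\hat\gamma_S/n-u_S)+Q^\top U_1/n.$$

By Lemma 2, $n$ times the expected squared norms of these four terms are at most $o(r)$, $\rho r+r/n$, $1$ and $\rho r$. The expected divergence of this conditional law from the corresponding law (7) is thus

$$\tfrac n2\,\mathbb E\|e\|^2+\tfrac r2(v-1-\log v)=o(r).$$

Apply (F3) and (10) given $\mathcal F$, and take expectations. We obtain $|\hat\beta-b_S|\le\varepsilon_1$ with probability tending to one. Finally, $b_S-\beta=O_P(n^{-1/2})=o_P(\varepsilon_*)$ by Lemma 2 and (4). ∎

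We now show that the capacity cannot be exceeded. We treat two kinds of search:

- **(i) Small sets.** $\mathcal Z$ contains all sets of size at most $k$, and $k\log(2k)\min(kr,\log M)=o(r^2)$. This holds for every fixed $k$. It also holds when $r\asymp\log M$ and $\log(2k)=o(\log p)$.
- **(ii) All sets.** $\mathcal Z$ contains all subsets, so $k=p$, and $r=o(\sqrt p)$.

The next lemma shows that, above capacity, a sum over a random candidate set can imitate a Gaussian vector. It is a soft covering argument in the sense of [20], [21]. The construction for (i) is that of sparse regression codes [22].

**Lemma 4.** *Consider a regular sequence of type (i) or (ii). Let $\lambda\in(1,\infty)^r$ satisfy $J=\sum_j\log\lambda_j\le\log M-c_1r$ for a fixed $c_1>0$. There exist:*

- *at most $k$ disjoint groups of covariates, with each member of the first group marked $+$ or $-$;*
- *random vectors $w_i\in\mathbb R^r$ attached to their members;*
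- *for each sign $s$, a random set $S\in\mathcal Z$, independent of the vectors, consisting of one member of the first group marked $s$ and at most one member of each other group;*

*such that, with $w_S=\sum_{i\in S}w_i$ and an independent $G\sim N(0,I_r)$,*

$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(w_S+G\mid(w_i)_i),\ N(0,\lambda^2)\big)\to0,\qquad\mathbb E\sum_{i\in S}\|w_i\|^2\le3\sum_j(\lambda_j^2-1).$$

*Proof.* We first record a general bound. Consider a Gaussian input $w$ with independent coordinates, and an output $z$ obtained by adding independent Gaussian noise to each coordinate. Let $t_j$ be the correlation of $w_j$ and $z_j$. Let $i(w,z)$ be the log ratio of their joint density to the product of their marginal densities.

Under the joint law, $i(w,z)$ has mean $J_0=-\frac12\sum_j\log(1-t_j^2)$. Moreover $i(w,z)-J_0$ has the law of $\sum_jt_jA_jA_j'$, for independent standard normals $A_j,A_j'$. Its moment generating function is $\prod_j(1-u^2t_j^2)^{-1/2}$. For $g>0$ it follows that

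$$\pi:=\mathbb P\{i(w,z)>J_0+g\}\le\exp\Big\{-c\min\Big(\frac{g^2}{\sum_jt_j^2},\ g\Big)\Big\}.\tag{11}$$

Take a finite list of possibly dependent copies of $w$, and an independent copy of $z$. Let $\Lambda$ be the average of $e^{i(w,z)}\mathbf 1\{i(w,z)\le J_0+g\}$ over the list, so that $\mathbb E\Lambda=1-\pi$. If the input is drawn uniformly from the list, the expected total variation distance of the output from the law of $z$ is at most

$$\mathbb E(1-\Lambda)_+\le(\mathbb E\Lambda^2-1+2\pi)^{1/2}.\tag{12}$$

*Case (i).* Since $\log M\ge c_0r$, the hypothesis gives $k\log(2k)=o(r)$. It follows that $p\ge2k$ eventually. Put $m=\lfloor p/(2k)\rfloor$. For $l=1,\dots,k$, draw $m$ independent vectors from

$$N(0,\lambda^{2l/k}-\lambda^{2(l-1)/k})$$

and attach them to the members of group $l$. In the first group, attach each vector to two covariates, one of each sign. This uses $(k+1)m\le p$ covariates. Let $S$ choose one vector uniformly and independently from each group, using the copy marked $s$ in the first group.

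Apply (12) to group $l$ with noise $N(0,\lambda^{2(l-1)/k})$. Then $J_0=J/k$ and $\sum_jt_j^2\le\min(r,2J/k)$. From $M\le(ep/k)^k$ we get $\log m-J_0\ge c_1r/k-\log(4e)$. Take $g=c_1r/(3k)$. By independence, for large $r$,

$$\mathbb E\Lambda^2\le1+e^{J_0+g}/m\le1+e^{-g}.$$

By (11) and the hypothesis on $k$, the bound (12) is $o(1/k)$. Thus adding the vector from group $l$ turns $N(0,\lambda^{2(l-1)/k})$ into $N(0,\lambda^{2l/k})$, up to expected distance $o(1/k)$. The triangle inequality proves the first claim. The variances telescope, which proves the second.

*Case (ii).* Put $m=p-2$ and draw $g_1,\dots,g_m$ independently from $N(0,(\lambda^2-1)/m)$. The first group has two members, one of each sign, both with vector $-\sum_lg_l$. The other groups are singletons with vectors $2g_l$, each included in $S$ independently with probability $\frac12$. Then $w_S=\sum_l\pm g_l$, and the second claim is immediate.

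Apply (12) to these $2^m$ sums, with noise $G$, $J_0=J$ and $g=c_1r/2$. By (11), $\pi\to0$. The diagonal terms of $\mathbb E\Lambda^2$ contribute at most $2^{-m}e^{J+g}\to0$.

For two distinct sign patterns, let $\varrho$ be their inner product divided by $m$. Dropping the truncation and using Mehler's expansion in Hermite polynomials, their term is at most

$$\prod_j\sum_{d\ge0}(\varrho t_j^2)^d=\prod_j(1-\varrho t_j^2)^{-1}.$$

For $\varrho\le\frac12$ this is at most $e^{2r|\varrho|}$, whose average tends to one because $r=o(\sqrt m)$. For $\frac12<\varrho<1$ it is at most $m^r$, and such pairs form a fraction at most $e^{-m/8}$. Hence $\mathbb E\Lambda^2\le1+o(1)$. ∎

**Theorem 4.** *Consider a regular sequence of type (i) or (ii). For each $\delta\in(0,1)$, every estimator satisfies*

$$\sup_{\mathcal P_0(\mathcal Z,\rho)}\mathbb P\{|\hat\beta-\beta|\ge(1-\delta)\varepsilon_*\}\ge\tfrac12-o(1).$$

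*Proof.* Put $\varepsilon=(1-\delta)\varepsilon_*$, $v=1-4k\varepsilon^2$ and $a=\sqrt{n/v}\,\varepsilon\sigma$. Define $\omega,\lambda,\tau$ by (8). Since $v\to1$, (3) gives $\sum_j\log\lambda_j\le\log M-c_0\delta r/2$ for large $r$. So Lemma 4 applies.

*Construction.* Let $V$, $\xi_0$, one $H_l$ for each group and one $\xi_i$ for each covariate be independent standard Gaussian columns. Let $s_i=\pm1$ be the mark of covariate $i$ if it is in the first group, and let $s_i=0$ otherwise. For $i$ in group $l$, set

$$E_i=H_l+\xi_i-s_iV,\qquad\Pi_i=\frac{\sqrt{v/n}}{\varepsilon}\,\frac{\lambda w_i}{\tau}.$$

For covariates outside the groups, set $X_i=\xi_i$. Given a sign $s$ and a set $S$ from Lemma 4, take

$$\beta=s\varepsilon,\qquad\gamma_i=\varepsilon\ \ (i\in S),\qquad\mu=-s\sigma w_S/\tau,$$

$$U=\sqrt v\,\xi_0+\varepsilon\sum_{i\in S}(H_{l(i)}-\xi_i)+2\varepsilon\sum_{l\text{ unused}}H_l.$$

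Here $l(i)$ is the group of $i$, and a group is unused if it does not meet $S$.

*Membership of the class.* The column $U$ is uncorrelated with $(V,E_S)$, and hence independent of it. We have $\operatorname{Var}U\le1$, $\operatorname{Var}(V\mid E_S)=\frac23$ and $\operatorname{Var}(U\mid V,E)\ge v$. So (N1) and (N3) hold for large $r$.

For (N2), note that $\Sigma_S\succeq\frac12I$ and $\lambda_j^2-1=2a_j\lambda_j\le1+5a_j^2$. Averaging over the vectors $w_i$, the set $S$ and $Z$, and using (4) and (2),

$$\mathbb E\operatorname{tr}(B\Sigma_S^{-1}B^\top)\le C\Big(\|\sigma\|^2+\frac r{n\varepsilon^2}\Big)=o(\rho r).$$

By Markov's inequality, we can fix the vectors $w_i$ so that two properties hold for both signs. The distance in Lemma 4 is $o(1)$, and (N2) holds outside a collection of sets $S$ of probability $o(1)$.

*Indistinguishability.* Substitution gives

$$Y=Q\pi_Y+\sqrt v\,\xi_0+2\varepsilon\sum_lH_l,\qquad\pi_Y=s\varepsilon\alpha+\varepsilon\sum_{i\in S}\Pi_i.$$

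Put $N=Q^\top\xi_0/\sqrt n$, $x=\alpha/\sigma$ and $y=\sqrt{n/v}\,\pi_Y+N$. The data are a fixed function of $(x,y)$ together with $V$, the $H_l$, the covariate noises $\xi_i$ and the residual of $\xi_0$ on $Q$. These other variables are independent of $(x,y)$, and their law does not depend on $(s,S)$. It therefore suffices to compare the laws of

$$x=-sw_S/\tau+Z,\qquad y=sax+\lambda w_S/\tau+N.$$

Using $\omega+a=\lambda$ and $\omega-a=1/\lambda$, we find

$$y+s\omega x=s\lambda Z+N,\qquad y-s\omega x=\frac\tau\lambda(w_S+G),\qquad G=\frac{\lambda N-sZ}{\tau}.$$

The first vector has law $N(0,\tau^2)$. It is independent of $S$ and of the standard Gaussian vector $G$. After averaging over $S$, Lemma 4 shows that the second vector is within $o(1)$ of $N(0,\tau^2)$. Thus, for either sign, $(y+\omega x,\ y-\omega x)$ is within $o(1)$ of the same product law in total variation.

The two mixtures have effects $+\varepsilon$ and $-\varepsilon$, and their data distributions are at distance $o(1)$. The events $|\hat\beta-\varepsilon|<\varepsilon$ and $|\hat\beta+\varepsilon|<\varepsilon$ are disjoint. So one of them has probability at most $\frac12+o(1)$ under its own mixture. Discarding the sets that violate (N2) changes this by $o(1)$. ∎

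Define the *minimax error* of a class as the infimum of those $h$ for which some estimator has $\mathbb P(|\hat\beta-\beta|\le h)\ge\frac34$ throughout the class. Theorems 2–4 give the main result.

**Corollary 1 (The arcsinh law).** *Consider a regular sequence of type (i) or (ii).*

1. *If $\log(\sqrt n\,\varepsilon_*)=o(r)$, the minimax error of $\mathcal P_0(\mathcal Z,\rho)$ is $(1+o(1))\varepsilon_*$.*
2. *If $\min_ja_j^*\to\infty$, the minimax errors of both $\mathcal P_0(\mathcal Z,\rho)$ and $\mathcal P(\mathcal Z,\rho)$ are $(1+o(1))\varepsilon_*$. The midrange estimator attains this value when $\delta\to0$ slowly enough.*

The lower bound applies to all estimators, including those that use no independence tests. It holds even though a passing adjustment set is known to exist.

### C. The proposed algorithm

Theorems 1 and 2 give the following procedure for pretreatment covariates. Its point estimate uses the midrange of all passing sets, where DAVS uses the mean over the minimal ones.

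**Algorithm 1: Midrange adjustment**

**Input:** Data $(Q,W,Y,X)$, search space $\mathcal Z$, perturbation sizes $\sigma$, and $q,\eta,\delta$.

**Output:** An estimate and a confidence interval for $\beta$.

1. For each $S\in\mathcal Z$, compute $\hat b_S$ and $\hat t_S$.
2. Compute $\kappa$ from (5).
3. Intersect the intervals $\hat b_S\pm\kappa\|\hat t_S^{(q)}\|/\sqrt q$ over $S\in\mathcal Z$.
4. Keep the sets with $\|\hat t_S\|\le(1+\delta/2)\sqrt{r/n}$, with $Y$ scaled as in (N1).
5. Return the midrange of their estimates, if any set is kept, and the interval from Step 3.

**Complexity analysis.** Forming the Gram matrix takes $O(n(p+r)^2)$ operations, and the regressions take $O(M(k+r)^3)$. The interval remains valid if an adaptive heuristic visits only part of $\mathcal Z$, provided that $M$ in (5) counts all of $\mathcal Z$. The estimator of Theorem 3 comes from a minimax theorem, and we make no claim about its running time.

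## IV. Worked examples

The following examples are calculations from the theorems. We report no experiments. In the first two, $n$ and $\rho$ are assumed to satisfy (1) and (2), and optimality refers to searches of type (i) or (ii).

**Example 1 (Equal anchors).** Let $\sigma_j=\sigma\to0$, with $\log(1/\sigma)=o(r)$ and $r=O(\log M)$. Applying the two parts of Corollary 1 along subsequences, the minimax error of $\mathcal P_0$ is asymptotic to

$$\frac1{\sigma\sqrt n}\,\sinh\frac{\log M}{r}.$$

The bound for the midrange is larger by the factor $1/(1-M^{-2/r})$. For a search over all subsets with $r=o(\sqrt p)$, the minimax error is asymptotic to $2^{p/r}/(2\sigma\sqrt n)$.

**Example 2 (One continuous anchor).** Let the columns of $Q$ be $r=\lfloor A\log M\rfloor$ orthogonal basis functions of one variable. Take $\sigma_j=j^{-d}$, with $A,d>0$ fixed. A Riemann sum gives

$$\varepsilon_*\sim\frac{(K\log M)^d}{\sqrt n},\qquad\text{where}\quad\int_0^A\operatorname{arcsinh}\{(K/t)^d\}\,dt=1.$$

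The cost of the search is polynomial in $\log M$. Theorem 3 applies to every search space, so polynomially many samples suffice in $\mathcal P_0$ even for all $2^p$ subsets.

**Example 3 (Finite samples).** Take $M=2^{20}$ and $\eta=0.05$. The multiplier $\kappa\bar\sigma_q$ in Theorem 1 is about $2.9\times10^8$ for one anchor, $79$ for five anchors and $3.7$ for twenty.

**Example 4 (Unknown descendants).** Suppose the graph is $Q\to W\to X_2\to Y$ with $W\leftarrow X_1\to Y$, and the roles of $X_1,X_2$ are unknown. In (6), the regression of $X_1$ on $Q$ bounds $|\beta_{X_1}|$. The regression of $Y$ on $(Q,W,X_1)$ bounds $|\beta-\hat b-\hat\gamma\beta_{X_1}|$. In a fixed linear Gaussian model, both bounds are $O_P(n^{-1/2})$. The interval for $\beta$ therefore shrinks at this rate without learning a graph.

## V. Related work

The anchor test is due to Entner et al. [2]. Cheng et al. [1] introduced COSO variables and the DAVS search. Li et al. [5] and Liu et al. [6] give sound and complete local searches, the latter without the pretreatment assumption. These guarantees concern exact independence information.

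Robins et al. [7] showed that faithfulness does not give uniform consistency, and Cornia and Mooij [8] exhibited large errors for a three-variable anchor pattern. Strong faithfulness restores uniform consistency [9], but Uhler et al. [10] showed that it can fail on a large part of the parameter space. Zhao [13] studies the minimax length of honest intervals when weak edges make the choice of graph uncertain.

The closest work on near cancellation in the anchor test is by Silva and Evans [11] and Bucur et al. [12]. The former bound the effect under chosen relaxations of faithfulness, and the latter place a prior on all parameters. Neither determines the cost of searching many sets.

Methods for many invalid instruments [18], [19] also assume that instrument strength is unrelated to the direct effects on the outcome. Here only the perturbation is unrelated to them. Its centre $\mu$ may depend on all other parameters, and the proof of Theorem 4 uses this freedom.

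Several of our tools are borrowed. The volume argument in Theorem 1 is the usual converse argument of rate–distortion theory. Estimation by pairwise tests follows Birgé [23], and Lemma 4 builds on [20]–[22]. Description lengths have been used in causal inference by Janzing and Schölkopf [24]. The quantity $\operatorname{arcsinh}a$ equals the Wyner common information of a Gaussian pair with correlation $a/\sqrt{1+a^2}$ [25]. We are not aware of an earlier result in which it governs the error of causal effect estimation.

## VI. Conclusion

The accuracy of an anchor-based search is determined by a balance between $\log M$ and the capacity $\sum_j\operatorname{arcsinh}(\sqrt n\,\varepsilon\sigma_j)$. A strongly perturbed anchor contributes only logarithmically, while a weakly perturbed one contributes in proportion to $\sigma_j$. Many modest anchors can therefore support a much larger search than a few strong ones.

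The results concern additive treatment effects and anchors that are causes of the treatment. They do not cover spouse anchors or binary treatments. When some $a_j^*$ stay bounded, our proof of the exact constant uses (N3) and does not give an explicit estimator. For searches over all subsets, the lower bound is proved only for $r=o(\sqrt p)$.
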